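\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\T}{\overline{T}}
\newcommand{\sa}{\mathfrak{a}}
\newcommand{\sbb}{\mathfrak{b}}
\newcommand{\scc}{\mathfrak{c}}
\newcommand{\ex}{\mathfrak{e}}
\newcommand{\synalgo}{\textsc{SynAlgo}}

\begin{document}

\title{One Ranking Lemma for the Soundness and Completeness of Measure Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider worst-case bounds for non-deterministic recursive programs with local integer variables, call by value and no return values. Chatterjee, Fu and Goharshady proved that measure functions are sound and complete for such bounds. They obtain soundness from a ranking argument, and completeness from a separate case analysis that cuts and joins schedulers. We show that the ranking argument proves both halves, once the ranking function is allowed to be non-zero on the empty stack. We then give a self-contained proof that their synthesis algorithm for logarithmic and fractional-power bounds is sound when its real constants are exact. For negative divisors, one inequality in the arXiv version of the algorithm has to be reversed, and we show that soundness fails otherwise.
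\end{abstract}

\section{Introduction}

A bound on the running time of a program concerns all of its executions, whereas a static analyzer checks local conditions. A proof rule connects the two. The rule is \emph{sound} if its conditions imply the bound, and \emph{complete} if the exact worst-case running time satisfies them. Such rules have been developed along several lines.
\begin{enumerate}
\item \emph{Ranking Functions.} A non-negative quantity that drops by at least one in each step bounds the number of steps~\cite{Floyd}.
\item \emph{Potentials.} Amortized analysis pays for a computation by the difference between an initial and a final potential~\cite{Tarjan,CHS}.
\item \emph{Measure Functions.} Chatterjee, Fu and Goharshady~\cite{CFG} rank the individual frames of a call stack. They prove this rule sound and complete, and use it to synthesize bounds such as $\mathcal{O}(n\log n)$ and $\mathcal{O}(n^{1.6})$ by linear programming.
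\end{enumerate}

For ranking functions on whole stacks, completeness is immediate. For measure functions it is not, because the worst case at a call must cover the \emph{sum} of two separately defined worst cases: that of the callee and that of the rest of the caller. The proof in~\cite{CFG} builds a scheduler for the call from schedulers for these two parts.

\smallskip\noindent\emph{Our Contributions.} We reprove both theorems that~\cite{CFG} contributes.\footnote{All numbering and comparisons refer to the arXiv version of May 2017. We have not examined the text of the later journal version.}
\begin{enumerate}
\item Our main contribution is a proof of soundness and completeness~\cite[Theorem~1]{CFG}, in its original generality, by two applications of one telescoping inequality (Section~\ref{sec:measure}).
\item We prove the soundness of the synthesis algorithm~\cite[Theorem~5]{CFG} with exact real constants (Section~\ref{sec:algo}). The algorithm is unchanged when all divisors in the program are positive. For negative divisors we make a necessary sign correction.
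\end{enumerate}

\noindent\emph{Applicability.} We use the program model of~\cite{CFG}, in which a callee cannot change the variables of its caller. Mutual recursion, history-dependent schedulers, divergence and infinite bounds are all allowed. No result of~\cite{CFG} is assumed.

\smallskip\noindent\emph{Key Novelty.} Let $\T(u)$ be the worst-case running time from a stack $u$. Every ranking function $h$ on stacks satisfies $h(u)\ge\T(u)+h(\varepsilon)$, where $\varepsilon$ is the empty stack. For soundness one takes $h$ to be the sum of the measures of the frames, as in~\cite{CFG}. Our observation is that $h(u)=\T(uv)$ is also a ranking function, for any fixed stack $v$. The same inequality then reads $\T(uv)\ge\T(u)+\T(v)$, which is what completeness requires.

\section{Non-deterministic Recursive Programs}\label{sec:programs}

We recall the model of~\cite{CFG}, in a notation that gives all statements the same shape.

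\smallskip\noindent\textbf{Syntax.} \emph{Expressions} are built from integer constants and variables by addition, subtraction, multiplication by an integer constant, and floored division $\lfloor\ex/c\rfloor$ by a non-zero integer $c$. \emph{Predicates} are Boolean combinations of inequalities $\ex\ge0$. A \emph{program} is a finite list of functions. Their bodies are composed of assignments (including \textbf{skip}), calls, conditionals, while-loops and binary non-deterministic choices. Variables are local and hold integers. Arguments are passed by value, the other variables of a callee start at $0$, and nothing is returned.

Each statement has its own \emph{label}. Each function $\mathsf f$ starts at an entry label $\ell^{\mathsf f}_{\mathrm{in}}$ and ends at an additional \emph{terminal} label. A label determines its function, so we omit function names where possible.

\smallskip\noindent\textbf{Stack Elements and Rules.} A \emph{stack element} $\scc=(\ell,\nu)$ consists of a label and a valuation of the variables of its function. It is terminal if $\ell$ is. Each non-terminal $\scc$ has one or two \emph{rules} $\scc\Rightarrow(\sa,\sbb)$, listed below. Here $\ell',\ell_1,\ell_2$ are the successors of $\ell$ in the control-flow graph, and the placeholder $\bot$ is the terminal element of the current function with valuation $\nu$.
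\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|}
\hline
Statement at $\ell$ & $\sa$ & $\sbb$\\
\hline
assignment with update $\sigma$ & $(\ell',\sigma(\nu))$ & $\bot$\\
call of $\mathsf f$ with value passing $\sigma$ & $(\ell^{\mathsf f}_{\mathrm{in}},\sigma(\nu))$ & $(\ell',\nu)$\\
test $\phi$ of a conditional or loop & $(\ell_1,\nu)$ if $\nu\models\phi$, else $(\ell_2,\nu)$ & $\bot$\\
non-deterministic choice (two rules) & $(\ell_1,\nu)$ or $(\ell_2,\nu)$ & $\bot$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Configurations.} A \emph{configuration} is a finite word of non-terminal stack elements, with the top of the stack on the left. When used as a word, a terminal element stands for the empty word $\varepsilon$. The \emph{steps} of the program are $\scc v\to\sa\sbb v$, for every rule $\scc\Rightarrow(\sa,\sbb)$ and every configuration $v$. Thus only $\varepsilon$ has no step, and
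\begin{equation}\label{eq:frame}
u\to u'\quad\text{implies}\quad uv\to u'v .
\end{equation}

\begin{example}\label{ex:running}
The running example of~\cite{CFG} models binary search:
\[
\mathsf f(n)\ \{\ 1{:}\ \textbf{if } n\ge2\textbf{ then }2{:}\ \mathsf f(\lfloor n/2\rfloor)\textbf{ else }3{:}\ \textbf{skip fi}\ \ 4{:}\ \}.
\]
The rule at the call is $(2,n)\Rightarrow((1,\lfloor n/2\rfloor),(4,n))$. On input $2$ the steps are $(1,2)\to(2,2)\to(1,1)\to(3,1)\to\varepsilon$.\qed
\end{example}

\noindent\textbf{Schedulers and Runs.} A \emph{run} from $w$ is a sequence of steps from $w$ that is infinite or ends in $\varepsilon$. Its \emph{length} is its number of steps. A \emph{scheduler} resolves each choice as a function of the history, and so determines a run from $w$. Every run arises in this way: its prefixes are distinct histories, and a scheduler may answer each of them as the run does. The following definition therefore agrees with the supremum over schedulers used in~\cite{CFG}.

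\begin{definition}[Termination Time]
The \emph{worst-case termination time} $\T(w)\in[0,\infty]$ is the supremum of the lengths of the runs from $w$.
\end{definition}

In particular $\T(\varepsilon)=0$. Since a step followed by a run is a run,
\begin{equation}\label{eq:step}
u\to u'\quad\text{implies}\quad \T(u)\ge1+\T(u').
\end{equation}

\section{Measure Functions}\label{sec:measure}

Fix a function $\mathsf f^*$ and a predicate $\phi^*$. The \emph{initial} stack elements are the $(\ell^{\mathsf f^*}_{\mathrm{in}},\nu)$ with $\nu\models\phi^*$. A stack element is \emph{reachable} if it is on top of some configuration in a run from an initial element.

\begin{definition}[Measure Functions]
A \emph{measure function} is a map $g$ from stack elements to $[0,\infty]$ that vanishes on terminal elements and satisfies
\begin{equation}\label{eq:measure}
g(\scc)\ge1+g(\sa)+g(\sbb)
\end{equation}
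for every rule $\scc\Rightarrow(\sa,\sbb)$ with $\scc$ reachable.
\end{definition}

This is Definition~4 of~\cite{CFG}. The first requirement is its condition C1, and the four rows of the table turn~\eqref{eq:measure} into C2--C5.

\begin{theorem}[Soundness and Completeness]\label{thm:main}
For every program of Section~\ref{sec:programs} and all $\mathsf f^*,\phi^*$:
\begin{enumerate}
\item \emph{(Soundness).} Every measure function $g$ satisfies $\T(\scc)\le g(\scc)$ at every initial stack element $\scc$.
\item \emph{(Completeness).} $\T$ is a measure function.
\end{enumerate}
\end{theorem}

Both parts are instances of the usual potential argument~\cite{Floyd,Tarjan}, stated with its final term.

\begin{lemma}[Ranking]\label{lem:rank}
Let $h$ map configurations to $[0,\infty]$. If $h(u)\ge1+h(u')$ for every step $u\to u'$ of every run from $w$, then
\[
h(w)\ge\T(w)+h(\varepsilon).
\]
\end{lemma}
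\begin{proof}
Along a run $w=w_0\to w_1\to\cdots$ of length $T$, we have $h(w)\ge n+h(w_n)$ for every finite $n\le T$. If $T<\infty$ then $w_T=\varepsilon$, and if $T=\infty$ then $h(w)=\infty$. Either way $h(w)\ge T+h(\varepsilon)$. Take the supremum over runs.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Soundness.} Put $h(\scc_1\cdots\scc_n):=g(\scc_1)+\dots+g(\scc_n)$. In a run from an initial element, each step replaces a reachable top element by the right side of one of its rules. So~\eqref{eq:measure} gives the hypothesis of Lemma~\ref{lem:rank}, and its conclusion is the claim.

\emph{Completeness.} $\T$ vanishes on terminal elements. Given a rule $\scc\Rightarrow(\sa,\sbb)$, put $h(u):=\T(u\sbb)$. By~\eqref{eq:frame} and~\eqref{eq:step}, the hypothesis of Lemma~\ref{lem:rank} holds for every step. Applying~\eqref{eq:step} to $\scc\to\sa\sbb$, and then the lemma to $w=\sa$, we get
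\[
\T(\scc)\ \ge\ 1+h(\sa)\ \ge\ 1+\T(\sa)+h(\varepsilon)\ =\ 1+\T(\sa)+\T(\sbb).
\]
This is~\eqref{eq:measure}.\qed
\end{proof}

The proof of the main theorem ends here. For later use, define $Bg(\scc):=0$ for terminal $\scc$, and otherwise
\[
Bg(\scc):=1+\max\{g(\sa)+g(\sbb)\mid\scc\Rightarrow(\sa,\sbb)\}.
\]

\begin{remark}
The proof in~\cite{CFG} also yields the equality $\T=B\T$, which the theorem does not assert. Tarski's fixed-point argument~\cite{Tarski} recovers it. Our completeness proof did not use reachability, so $g:=B\T\le\T$ everywhere. Hence $g$ satisfies~\eqref{eq:measure} for all rules. The soundness proof then applies from any stack element and gives $\T\le g$.\qed
\end{remark}

\section{The Synthesis Algorithm}\label{sec:algo}

We now turn to the algorithm \synalgo{} of~\cite{CFG}. Its input is a program, an invariant $I$, positive integers $d,k$, a rational $r>1$, and an option $\mathrm{op}\in\{\log,\exp\}$. An \emph{invariant} assigns to each non-terminal label $\ell$ a floor-free predicate $I_\ell$ in disjunctive normal form, such that $\nu\models I_\ell$ whenever $(\ell,\nu)$ is reachable.

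\smallskip\noindent\textbf{The Expansion Construction.} Entry labels and loop heads are called \emph{significant}. A function $g$ given at significant labels extends to a function $\widehat g$ on all stack elements by requiring $\widehat g=B\widehat g$ at the other labels. This is a definition by backward induction through the program text, because each label on the right side of a rule is significant, terminal, or later in the same body.

\smallskip\noindent\textbf{Overview.} Steps~1--3 express the requirements on $\widehat g$ as finitely many constraints. Step~4 replaces non-linear terms by variables, and Step~5 searches for algebraic certificates. Soundness will follow by substituting the replaced terms back into the certificates.

\subsection{Step 1: Templates}

For each significant $\ell$, the template $\eta_\ell$ is a linear combination, with unknown coefficients, of all products of at most $d$ factors. A factor is a variable, or a term $\ln X$ (if $\mathrm{op}=\log$) or $X^r$ (if $\mathrm{op}=\exp$). The \emph{argument} $X$ has the form $x$ or $x-y+1$ for parameters $x,y$, and is admitted only if
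\begin{equation}\label{eq:admit}
\text{every disjunct of $I_\ell$ implies $X\ge1$ over the reals.}
\end{equation}
Put $g(\ell,\nu):=\eta_\ell(\nu)$ if $\nu\models I_\ell$, and $g(\ell,\nu):=0$ otherwise.

\subsection{Step 2: Symbolic Expansion}

The rules at a non-terminal label $\ell$ come from one or two schemes
\[
(\ell,\nu)\Rightarrow\bigl((\ell_1,\sigma_1(\nu)),(\ell_2,\sigma_2(\nu))\bigr)\quad\text{if }\nu\models\psi,
\]
where $\psi$ is a predicate and each $\sigma_i$ substitutes expressions for variables. By the same backward induction, define finite sets $K_\ell$ and $N_\ell$ of guarded terms. The set $N_\ell$ consists of the pairs
\[
\bigl(\psi\wedge\phi_1[\sigma_1]\wedge\phi_2[\sigma_2],\ \ 1+p_1[\sigma_1]+p_2[\sigma_2]\bigr)
\]
for all schemes at $\ell$ and all $(\phi_i,p_i)\in K_{\ell_i}$. The set $K_\ell$ is $\{(\mathrm{true},0)\}$ for terminal $\ell$, it is $\{(I_\ell,\eta_\ell),(\neg I_\ell,0)\}$ for significant $\ell$, and it is $N_\ell$ otherwise.

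Say that a set of pairs \emph{covers} a function $F$ if for each $\nu$ it contains a pair $(\phi,p)$ with $\nu\models\phi$ and $p(\nu)=F(\nu)$.

\begin{lemma}\label{lem:cover}
For all values of the coefficients, $K_\ell$ covers $\widehat g(\ell,\cdot)$, and for non-terminal $\ell$ the set $N_\ell$ covers $B\widehat g(\ell,\cdot)$.
\end{lemma}
\begin{proof}
For $K_\ell$ at terminal and significant labels this holds by definition. Proceed by backward induction. Given $(\ell,\nu)$, choose a rule attaining the maximum in $B\widehat g(\ell,\nu)$. Combining the pairs that $K_{\ell_1},K_{\ell_2}$ supply for $\sigma_1(\nu),\sigma_2(\nu)$ gives the required pair in $N_\ell$. If $\ell$ is not significant, this is also the claim for $K_\ell$.\qed
\end{proof}

In~\cite{CFG} these pairs are arranged as a maximum of guarded sums. Constraints are read off one pair at a time, so the arrangement plays no role.

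\subsection{Step 3: Constraints}

A \emph{constraint} $(\phi,p)$ is \emph{valid} if $p(\nu)\ge0$ whenever $\nu\models\phi$. For each significant $\ell$ the algorithm generates
\begin{equation}\label{eq:constraints}
(I_\ell,\ \eta_\ell)\qquad\text{and}\qquad(I_\ell\wedge\phi,\ \eta_\ell-p)\quad\text{for }(\phi,p)\in N_\ell .
\end{equation}
It puts each premise in disjunctive normal form by De Morgan's laws, the equivalence of $\neg(\ex\ge0)$ with $-\ex-1\ge0$, and distributivity. It then keeps one constraint per disjunct.

\subsection{Step 4: Abstraction}

Fix one of the resulting constraints $(\phi,p)$. Introduce a fresh variable for each subterm $\lfloor\ex/c\rfloor$, $\ln X$ or $X^r$, and with each $X^r$ also one for $X^{r-1}$. Replacing the outermost such subterms by their variables turns expressions into affine functions and $p$ into a polynomial $\widetilde p$. All inequalities below are read after this replacement, so they are linear.

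\smallskip\noindent\textbf{Step 4(a): Floors.} Start with the inequalities of $\phi$. For each floor, innermost first, add
\begin{align}
&0\le\ex/c-\lfloor\ex/c\rfloor\le1-1/|c|,\tag{F1}\\
&c\,\lfloor\ex/c\rfloor\ge c\,\lfloor t/c\rfloor.\tag{F2}
\end{align}
Here $t$ is the minimum of $\ex$ over the real solutions of the inequalities collected so far, and (F2) is omitted if there is no minimum. Call the resulting system $\Gamma_0$. If it has no real solution, the constraint is discarded.

Otherwise, $\Gamma_0$ implies $X\ge1$ for every argument $X$ in $p$. Indeed, a template enters a constraint only together with its invariant, and both undergo the same substitutions. So $\phi$ contains a substituted disjunct of that invariant. After abstraction the substitution is affine, and it preserves the implication~\eqref{eq:admit}. Each argument therefore attains a minimum, which is at least $1$, on the polyhedron defined by $\Gamma_0$.

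\smallskip\noindent\textbf{Step 4(b): Logarithms and Powers.} Extend $\Gamma_0$ to a system $\Gamma$ by the inequalities marked L if $\mathrm{op}=\log$, and by those marked P if $\mathrm{op}=\exp$. For each argument $X$, with minimum $t$ and with $m:=\max\{t,\mathrm e\}$, add
\begin{align}
&\ln X\ge\ln t,\qquad X\ge(m/\ln m)\ln X,\tag{L1}\\
&X^r\ge t^r,\qquad X^r\ge t^{r-1}X,\qquad X^{r-1}\ge t^{r-1},\tag{P1}\\
&X^{r-1}\ge t^{r-2}X\ \text{ if }r\ge2,\qquad X\ge t^{2-r}X^{r-1}\ \text{ if }r<2.\tag{P2}
\end{align}
Next let $Y$ be another argument, with minimum $s$. For constants $\alpha>0$ and $\delta$ such that $\Gamma_0$ implies $X\ge\alpha(Y+\delta)\ge1$, add
\begin{align}
\ln X&\ge\ln\alpha+\ln Y+\min\{\delta,0\}/(s+\delta),\tag{L2}\\
X^r&\ge\alpha^r\bigl(Y^r+r\delta\,Y^{r-1}\bigr)\quad\text{if }\delta\ge0.\tag{P3}
\end{align}
For constants $\alpha>0$ and $\delta$ such that $\Gamma_0$ implies $X\le\alpha(Y+\delta)$, add
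\begin{align}
\ln X&\le\ln\alpha+\ln Y+\max\{\delta,0\}/s,\tag{L3}\\
X^r&\le\alpha^r\bigl(Y^r+r\delta\,(1+\delta/s)^{r-1}Y^{r-1}\bigr)\quad\text{if }\delta\ge0.\tag{P4}
\end{align}
The algorithm selects extremal constants by linear programming; the numbers $r^*,b^*$ of~\cite{CFG} are our $\alpha,\alpha\delta$. Our proof allows any finite selection.

For a valuation $\nu$, let $\nu^*$ extend $\nu$ by giving each fresh variable the value of the term it replaces.

\begin{lemma}\label{lem:lift}
If $\nu\models\phi$, then $(\phi,p)$ is not discarded, $\nu^*$ is defined, and $\nu^*$ satisfies $\Gamma$.
\end{lemma}

The proof, in Appendix~\ref{app:lift}, uses monotonicity and the fact that a convex function lies above its tangents.

\begin{remark}\label{rem:sign}
In place of (F2), Item~6 of Step~4(a) in~\cite{CFG} has $\lfloor\ex/c\rfloor\ge\lfloor t/c\rfloor$ for both signs of $c$. The two agree for $c>0$, which covers all the examples there. For $c<0$ the printed form makes the algorithm unsound (Appendix~\ref{app:sign}).\qed
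\end{remark}

\subsection{Step 5: Certificates}

For each remaining constraint, write $\Gamma$ as $\gamma_1\ge0,\dots,\gamma_n\ge0$, and require a polynomial identity
\begin{equation}\label{eq:cert}
\widetilde p=\sum_q\lambda_q\,q\qquad\text{with all }\lambda_q\ge0,
\end{equation}
where $q$ ranges over the products of at most $k$ of the $\gamma_i$, with repetitions and the empty product allowed. Comparing coefficients gives one linear program in all the $\lambda_q$ and the template coefficients. The algorithm \emph{succeeds} if it finds a solution, and then returns $\widehat g$. The shape of~\eqref{eq:cert} comes from Handelman's theorem~\cite{Handelman}, but soundness does not depend on that theorem.

\begin{theorem}[Soundness of Synthesis]\label{thm:algo}
Suppose that \synalgo{}, with (F2) as above and with exact real constants, succeeds. Then $\widehat g$ is a measure function, and $\T(\scc)\le\widehat g(\scc)$ for every initial stack element $\scc$.
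\end{theorem}
\begin{proof}
Let $(\phi,p)$ be a constraint produced by Step~3, and let $\nu\models\phi$. By Lemma~\ref{lem:lift} we may evaluate~\eqref{eq:cert} at $\nu^*$, where every $q$ is non-negative. Thus $p(\nu)=\widetilde p(\nu^*)\ge0$, and all constraints in~\eqref{eq:constraints} are valid.

Those of the first kind give $g\ge0$, hence $\widehat g\ge0$. By Lemma~\ref{lem:cover}, those of the second kind give $\widehat g(\ell,\nu)\ge B\widehat g(\ell,\nu)$ for significant $\ell$ whenever $\nu\models I_\ell$, and so whenever $(\ell,\nu)$ is reachable. At all other labels $\widehat g=B\widehat g$ by construction. Hence $\widehat g$ is a measure function, and Theorem~\ref{thm:main} gives the bound.\qed
\end{proof}

\begin{example}
In Example~\ref{ex:running}, let $I_1$ be $n\ge1$ and take the solution $\eta_1=(2/\ln2)\ln n+2$ from~\cite{CFG}. The constraint for the recursive branch has
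$p=(2/\ln2)(\ln n-\ln2-\ln\lfloor n/2\rfloor)$.
Its certificate is a multiple of (L2), with $X=n$, $Y=\lfloor n/2\rfloor$, $\alpha=2$ and $\delta=0$.\qed
\end{example}

\section{Related Work}

Chatterjee and Fu~\cite{CF} prove a counterpart of Theorem~\ref{thm:main} for probabilistic programs, using ranking supermartingales. Etessami, Wojtczak and Yannakakis~\cite{EWY} describe the optimal rewards of finitely presented one-exit recursive stochastic games with positive rewards by least solutions of equations similar to $g=Bg$. Haslbeck and Nipkow~\cite{HN} formalize the soundness and completeness of Hoare logics for the running time of while-programs. More recently, Lommen and Giesl~\cite{LG} give ranking functions for recursive programs with return values, and Dall'Olio~\cite{DO} mechanizes the soundness of a cost logic with recursion and of a certificate checker. Treating non-linear terms as fresh variables appears in the work of Gulavani and Gulwani~\cite{GG}. We compare our proof with the three closest arguments.

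\smallskip\noindent\textbf{Comparison with~\cite{CFG}.} The two theorems, the algorithm, and the idea of summing a measure function over the stack are due to~\cite{CFG}. Its completeness proof (Appendix~G there) defines three transformations of schedulers and treats four kinds of statement. For a call, it separates a callee with unbounded running time from a bounded one, extracts the callee's finite run, and switches between two schedulers at the end of that run. We replace all of this by~\eqref{eq:step} and the choice $h(u)=\T(u\sbb)$ in a lemma that soundness needs anyway. Our proof of Theorem~\ref{thm:algo} follows the plan of~\cite{CFG}, and the savings there are smaller: it needs no normal form for nested maxima, and one inequality replaces four mean-value computations.

\smallskip\noindent\textbf{Comparison with Concatenation of Runs.} The steps $\scc v\to\sa\sbb v$ define a context-free process, for which the length of a shortest terminating run is well known to be additive~\cite{BBK}. The underlying cut-and-paste argument adapts to longest runs, and is the shortest alternative we know. One chooses runs from $\sa$ and from $\sbb$, joins them if the first is finite, treats divergence separately, and takes two suprema. This is elementary, but it is a second argument alongside the one for soundness. Our proof never selects a run from $\sbb$ or joins two runs, and it deals with divergence once, in Lemma~\ref{lem:rank}.

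\smallskip\noindent\textbf{Comparison with Potentials and Continuations.} Lemma~\ref{lem:rank} itself is not new. Keeping the final potential is standard in amortized analysis and quantitative Hoare logic~\cite{Tarjan,CHS}. Likewise, the runtime calculus of Olmedo et al.~\cite{OKKM} takes the cost of the continuation as an argument, which is the role of $h(\varepsilon)=\T(\sbb)$ here. What we have not seen elsewhere is the use of the ranking lemma on $u\mapsto\T(u\sbb)$ to derive the completeness of measure functions.

\section{Conclusion}

For recursive programs with local variables and no return values, the soundness and the completeness of measure functions follow from one inequality, applied to two ranking functions. With exact constants and the sign correction for negative divisors, the soundness of synthesis then follows by evaluating certificates at the true values of the abstracted terms. A natural next step is to test whether the same argument shortens the completeness proofs for probabilistic programs and recursive games.

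\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Let $\nu\models\phi$, and evaluate all terms at $\nu$.

\smallskip\noindent\emph{Floors.} We check the inequalities of $\Gamma_0$ in the order of their insertion. Those of $\phi$ hold by assumption. (F1) holds because $\ex/c$ is an integer multiple of $1/|c|$. For (F2), the earlier inequalities give $\ex\ge t$, and $z\mapsto c\lfloor z/c\rfloor$ is non-decreasing for either sign of $c$. So $\Gamma_0$ has a solution, and the constraint is not discarded. Every argument is at least its minimum, hence at least $1$, so $\nu^*$ is defined.

\smallskip\noindent\emph{One Argument.} We have $X\ge t\ge1$. The logarithm and powers with non-negative exponent are non-decreasing, which gives (P1), (P2) and the first part of (L1). The function $(\ln z)/z$ increases up to $\mathrm e$ and decreases afterwards. Its maximum on $[t,\infty)$ is therefore at $m$, which gives the second part of (L1).

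\smallskip\noindent\emph{Two Arguments.} If $\Gamma_0$ implies $\alpha(Y+\delta)\ge1$, then $s+\delta>0$ because the minimum $s$ is attained, and so $Y+\delta\ge s+\delta>0$. If $\Gamma_0$ implies $X\le\alpha(Y+\delta)$, then $Y+\delta\ge X/\alpha>0$. In both cases, every differentiable convex function $F$ on $(0,\infty)$ satisfies
\[
F'(Y)\,\delta\ \le\ F(Y+\delta)-F(Y)\ \le\ F'(Y+\delta)\,\delta,
\]
whatever the sign of $\delta$. Take $F=-\ln$ and $F(z)=z^r$, and use $Y\ge s$. Under the side conditions of (L2), (L3), (P3) and (P4), respectively, we obtain
\begin{align*}
\ln(X/\alpha)-\ln Y&\ \ge\ \delta/(Y+\delta)\ \ge\ \min\{\delta,0\}/(s+\delta),\\
\ln(X/\alpha)-\ln Y&\ \le\ \delta/Y\ \le\ \max\{\delta,0\}/s,\\
(X/\alpha)^r-Y^r&\ \ge\ r\delta\,Y^{r-1},\\
(X/\alpha)^r-Y^r&\ \le\ r\delta\,(Y+\delta)^{r-1}\ \le\ r\delta\,(1+\delta/s)^{r-1}Y^{r-1}.
\end{align*}
These are the four required inequalities.\qed

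\section{The Sign Correction Is Necessary}\label{app:sign}

Consider the program
\[
\mathsf f(n)\ \{\ \textbf{if } n\ge1\textbf{ then }\mathsf f\bigl(-2\lfloor n/(-1)\rfloor-2\bigr)\textbf{ else skip fi}\ \}
\]
with precondition $n\ge0$. The argument of the call equals $2n-2$. Hence $n\ge0$ is an invariant, and $\mathsf f(2)$ does not terminate.

Take $d=k=1$ and $\eta=2n+2$, and let $w$ be the variable for $\lfloor n/(-1)\rfloor$. The constraints that do not involve the callee's template have $p=2n+2$ or $p=2n$, and are certified by $n\ge0$. The remaining constraint has the premise $n\ge0\wedge n\ge1\wedge-2w-2\ge0$, and
\[
\widetilde p=\eta(n)-2-\eta(-2w-2)=2(n+w)+2(w+1).
\]
Here (F1) gives $n+w=0$, and the minimum of $n$ is $t=1$. The inequality printed in~\cite{CFG} is then $w\ge\lfloor1/(-1)\rfloor$, that is, $w+1\ge0$. With it, the display is a certificate of the form~\eqref{eq:cert}. The linear program is thus feasible, and the uncorrected algorithm reports a finite bound for $\mathsf f(2)$.

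\end{document}
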